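# ADMISSIBILITY OF STUDENT'S INTERVAL UNDER VARIANCE BOUNDS AND INADMISSIBILITY OF THE WELCH–SATTERTHWAITE INTERVAL

Claude

*Autonomous unpublished manuscript*

**Summary**

In a normal linear regression or balanced mixed model, we compare confidence intervals for a linear combination of the fixed effects by coverage probability and expected length. We prove that the Welch–Satterthwaite interval, formed from two or more mean squares with positive coefficients, is inadmissible for all sample sizes and confidence levels. Another interval has larger coverage probability and smaller expected length at every parameter value. This proof is not constructive.

Student's interval, with $m$ degrees of freedom and critical value $t(m)$, behaves differently. Suppose that bounds are given on the variances and on their ratios. This interval is then admissible among all confidence sets if and only if its error variance, and the ratio of that variance to each other expected mean square, are left uncertain by a factor of at least $1+t(m)^2/m$. We find the unique minimax interval under such bounds explicitly. Below the threshold, it dominates Student's interval.

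*Keywords:* admissibility; Behrens–Fisher problem; confidence interval; minimaxity; pooling; variance components.

## 1. Introduction

Let $Y\sim N(X\beta,\sum_j\lambda_jP_j)$, where $X$ is a known matrix of full column rank $p$ and the $\lambda_j$ are unknown positive variances. The $P_j$ are known, mutually orthogonal projections that sum to the identity and commute with the projection onto the column space of $X$. Examples are ordinary linear regression, normal samples with unequal variances and the standard balanced mixed models.

The least squares estimator and the residual sums of squares are sufficient. They are independent, with
$$\hat\beta\sim N(\beta,C),\qquad S_j\sim\lambda_j\chi^2_{m_j}\quad(j=1,\dots,k).$$
Here we list only the strata with $m_j\ge1$. The parameter of interest is $\theta=a^T\beta$, where $a\neq0$. Write $\hat\theta=a^T\hat\beta$, $v=\operatorname{Var}(\hat\theta)$, $S=(S_1,\dots,S_k)$ and $\lambda=(\lambda_1,\dots,\lambda_k)$. The vector $\beta$ is unrestricted. The variances may be restricted by prior information, and $\Lambda$ denotes the set of possible values of $(v,\lambda)$.

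A possibly randomized confidence set is a measurable function $\psi(\hat\beta,S,t)\in[0,1]$, the probability that $t$ is included. Its length is $\int\psi\,dt$. One set *dominates* another if, at every parameter value, its coverage probability is no smaller and its expected length is no larger, with at least one strict inequality somewhere. A set is *admissible* if no confidence set dominates it. This is strong admissibility, in the terminology of Joshi (1969).

For ordinary regression, Kabaila, Giri & Leeb (2010) prove that Student's interval is strongly admissible within a particular class of intervals. Leeb & Kabaila (2017) allow all competitors, but compare expected lengths conditionally on the variance estimate. For the Behrens–Fisher problem, Wang & Liu (2026) obtain minimaxity and admissibility within a restricted class of procedures.

These results leave two questions. How much must be known about the variances before Student's interval can be improved? And are the intervals commonly used with several variances admissible? Section 2 describes these intervals. Section 3 gives a criterion for intervals with fixed weights, and shows that the Welch–Satterthwaite and sometimes-pool intervals are inadmissible. Section 4 gives the minimax interval under variance bounds and the threshold for Student's interval.

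## 2. Description of the intervals

Fix $\alpha\in(0,1)$. For real $\nu>0$, let $t(\nu)$ be the $1-\alpha/2$ quantile of the $t_\nu$ distribution. Each interval below has the form $[\hat\theta\pm h(S)]$.

**(i) Fixed-weight intervals.** For nonnegative $b_0,\dots,b_k$, not all zero, let $J(b)$ be the interval with
$$h(S)^2=b_0+b_1S_1+\dots+b_kS_k .$$
Suppose that $v=v_{11}\lambda_1$ for a known constant $v_{11}$, and write $m=m_1$. Student's interval $I$ is then $J(b)$ with $b_1=v_{11}t(m)^2/m$ and all other $b_j=0$. Whenever we refer to $I$ we assume that $v=v_{11}\lambda_1$, and we put
$$R^*=1+t(m)^2/m .$$

**(ii) The Welch–Satterthwaite interval** (Satterthwaite, 1946; Welch, 1947). Suppose that $v=\sum_{j=1}^k w_j\lambda_j$, where the $w_j$ are known and nonnegative and at least two are positive. With $y_j=w_jS_j/m_j$, this interval has
$$h(S)^2=t(\hat\nu)^2\sum_j y_j,\qquad \hat\nu=\frac{(\sum_j y_j)^2}{\sum_j y_j^2/m_j}. \tag{1}$$
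The case $k=2$ includes the usual interval for the difference of two normal means with unequal variances.

**(iii) Sometimes-pool intervals.** Suppose that $v=v_{11}\lambda_1$, and that a preliminary $F$ test decides whether $S_2$ is pooled with $S_1$ (Bancroft, 1944). More generally, let
$$h(S)^2=\begin{cases}\ell_1(S_1,S_2)&\text{if }S_1>cS_2,\\ \ell_2(S_1,S_2)&\text{otherwise,}\end{cases} \tag{2}$$
where $c>0$ and $\ell_1,\ell_2$ are distinct nonzero linear forms with nonnegative coefficients. This includes pooling whenever the estimate of a variance component, obtained from the difference of these two mean squares, is negative.

## 3. Main results

Call a confidence set *valid* if its coverage probability is at least $1-\alpha$ at every parameter value. Call it *minimax* if it is valid and minimizes $\sup E(\text{length})/\sqrt v$ among valid sets.

For given weights $b$, define $T(v,\lambda)\in(0,\infty)^k$ by
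$$\frac1{T_j(v,\lambda)}=\frac1{\lambda_j}+\frac{b_j}{v}\qquad(j=1,\dots,k).$$
Taking logarithms coordinatewise, define the following subsets of $\mathbb R^k$:
$$A=\{\log\lambda:(v,\lambda)\in\Lambda\},\qquad A_b=\{\log T(v,\lambda):(v,\lambda)\in\Lambda\}.$$

**Theorem 1.** *Let $\Lambda$ be arbitrary and let $b_0=0$.*

*(a) If $A$ and $A_b$ intersect, then $J(b)$ is admissible.*

*(b) If the distance between $A$ and $A_b$ is positive, then there exist $\epsilon>0$ and an interval centred at $\hat\theta$ with the following property. At every parameter value, its coverage probability exceeds that of $J(b)$, and its expected length is at most $1-\epsilon$ times that of $J(b)$.*

*(c) Student's interval $I$ is minimax if and only if, for its weights, this distance is zero.*

Appendix A contains the proof. Parts (a) and (b) cover all cases when $\Lambda$ is compact, or consists of all positive multiples of the points of a compact set.

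For Student's interval, $T(v,\lambda)=(\lambda_1/R^*,\lambda_2,\dots,\lambda_k)$. In ordinary regression, $I$ is therefore admissible as soon as two possible values of the error variance have ratio $R^*$. For a scalar parameter, this includes the unrestricted case raised in Remark 3.5 of Leeb & Kabaila (2017). For normal samples with unrestricted variances we have $A=\mathbb R^k$. So the interval obtained from (1) by replacing $t(\hat\nu)$ with any positive constant is admissible. The next result shows that estimating the degrees of freedom destroys this property.

**Theorem 2.** *Let $h$ be given by (1) or (2), under the assumptions stated there. For all $\alpha\in(0,1)$ and all $m_j\geq1$, there is a function $\tilde h$, homogeneous of degree $1/2$ and with $h/2\le\tilde h\le 3h/2$, such that at every parameter value*
$$P\big(|\hat\theta-\theta|\le\tilde h(S)\big)>P\big(|\hat\theta-\theta|\le h(S)\big)\qquad\text{and}\qquad E\,\tilde h(S)<E\,h(S).$$
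*In particular, the Welch–Satterthwaite and sometimes-pool intervals are inadmissible, whatever the set $\Lambda$.*

Appendix B contains the proof. It shows that if no such $\tilde h$ exists, then $h$ satisfies an analytic identity. For (1), we continue this identity to complex values of the mean squares at which $\hat\nu=\infty$, where the behaviour of $t(\nu)$ contradicts it. The proof gives no formula for $\tilde h$ and no lower bound on the gain, which may be very small.

## 4. The minimax interval under variance bounds

Put $\lambda_0=1$. In this section, $\Lambda$ is the nonempty set of all positive vectors $(v,\lambda)$ that satisfy finitely many given inequalities
$$x\le Kx',\qquad x,x'\in\{v,\lambda_0,\lambda_1,\dots,\lambda_k\}, \tag{3}$$
each with its own constant $K>0$. These can express upper and lower bounds on variances, order restrictions, bounds on variance ratios and identities such as $v=v_{11}\lambda_1$.

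For $j=0,\dots,k$, let $r_j^-$ and $r_j^+$ be the infimum and supremum of $v/\lambda_j$ over $\Lambda$. Let $R_j=r_j^+/r_j^-\in[1,\infty]$, and suppose that at least one $R_j$ is finite. With $Z\sim N(0,1)$ and all variables independent, define
$$\pi(\zeta,\gamma)=P\Big(Z^2\le\gamma+\sum_{j=1}^k(\zeta/R_j-1)_+\,\chi^2_{m_j}\Big).$$
If $\pi(\zeta,0)=1-\alpha$ has a solution $\zeta\le R_0$, take this $\zeta$ and $\gamma=0$. Otherwise $R_0$ is finite, and we take $\zeta=R_0$ and the $\gamma>0$ for which $\pi(R_0,\gamma)=1-\alpha$. In either case $(\zeta,\gamma)$ is uniquely determined and $\zeta\ge1$. Let $J^*$ be $J(b)$ with
$$b_0=\gamma\, r_0^+,\qquad b_j=(\zeta/R_j-1)_+\,r_j^+\quad(j=1,\dots,k).$$
Here and below, $0\cdot\infty=0$.

**Theorem 3.** *Suppose that $\Lambda$ is given by (3) and that some $R_j$ is finite. Then $J^*$ is minimax, with*
$$\sup\frac{E(\text{length of }J^*)}{\sqrt v}=2E\Big(\gamma R_0+\sum_{j=1}^k(\zeta-R_j)_+\,\chi^2_{m_j}\Big)^{1/2}. \tag{4}$$
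*Every minimax confidence set equals $J^*$ almost everywhere. Consequently $J^*$ is admissible.*

**Corollary 1.** *Suppose that $\Lambda$ is given by (3) and that $v=v_{11}\lambda_1$. If $R_j\ge R^*$ for every $j\in\{0,2,3,\dots,k\}$, then $I=J^*$, so that $I$ is admissible and minimax. Otherwise $I$ is neither. In that case $J^*$ dominates $I$, and the ratio of their expected lengths is bounded above by a constant less than one.*

Both results are proved in Appendix C. We give two examples.

*Regression with bounded error variance.* Suppose that $\sigma_1^2\le\sigma^2\le\sigma_2^2$, and let $R=\sigma_2^2/\sigma_1^2$. Student's interval is admissible if and only if $R\ge R^*$. Otherwise it is dominated by
$$\Big[\hat\theta\pm\sqrt{v_{11}}\,\big\{(R-1)S_1+\gamma\sigma_2^2\big\}^{1/2}\Big].$$
For $m=100$ and $\alpha=0.05$, the threshold for $\sigma_2/\sigma_1$ is about $1.0195$. Thus Student's interval remains admissible and minimax when $\sigma$ is known to within $\pm1\%$, although the relative standard error of $\hat\sigma$ is about $7\%$.

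*A balanced cluster-randomized experiment.* With clusters of size $n_0$, we have $\lambda_1=\sigma_e^2+n_0\sigma_b^2$ and $\lambda_2=\sigma_e^2$. Suppose that the only restriction is $0\le\sigma_b^2\le\delta\sigma_e^2$. The $t$ interval based on the cluster means is admissible if and only if $n_0\delta\ge t(m)^2/m$. Below this threshold, $J^*$ pools the two sums of squares with fixed weights.

Truncated weights of a related kind occur in Dou (2024), who uses least favourable distributions to find scale-invariant tests with greatest weighted average power in a spectral model. Theorem 3 concerns worst-case expected length, and imposes no invariance on the competitors.

## Appendix A: Proof of Theorem 1

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The following lemma uses coverage at only one value of the variances and expected length at only one other. The use of two variances, and of a normal prior to make nuisance means uninformative, goes back to Lehmann & Stein (1948). The two-stage passage to the limit follows the method of Blackwell (1951) and Joshi (1969).

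**Lemma 1.** *Let $b_0\ge0$. Let $(C,\lambda)$ and $(C',\lambda')$ satisfy $\lambda'=T(v,\lambda)$, where $v=a^TCa$. Suppose that, for every $\beta$, the set $\psi$ has coverage probability at least that of $J(b)$ under $(C,\lambda)$, and expected length at most that of $J(b)$ under $(C',\lambda')$. Then $\psi$ is the indicator of $J(b)$ almost everywhere.*

*Proof.* Measure $\theta$ in units of $\sqrt v$, and put $u=h(S)/\sqrt v$. Choose linear coordinates $\beta=(\theta,\tau)$ in which $C=\operatorname{diag}(1,C_{22})$. Choose $L$ larger than all eigenvalues of $C$ and $C'$ in these coordinates. Let $\bar\psi(x,S,t)$ be the average of $\psi((x,\hat\tau),S,t)$ over $\hat\tau\sim N(0,LI_{p-1})$, and define
$$D(x,z,S)=\bar\psi(x,S,x+z)-\mathbf 1\{|z|\le u\}.$$
Since $0\le\psi\le1$, it suffices to prove that $D=0$ almost everywhere.

Let $f$ be the density of $S$ under $\lambda$. Because $\lambda'=T(v,\lambda)$, the density of $S$ under $\lambda'$ is proportional to $\phi(u)f$. Let $g_n(x)=\exp(-x^2/(2n^2))$, where $n^2>L$.

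Average the coverage inequality over $\tau\sim N(0,LI_{p-1}-C_{22})$, and integrate it against $g_n(\theta)\,d\theta$. Average the length inequality over $\beta\sim N(0,\operatorname{diag}(n^2,LI_{p-1})-C')$. With integrals over $(x,z,S)$, we obtain
$$\int D\,g_n(x+z)\,\phi(z)f\ge0,\qquad \int D\,g_n(x)\,\phi(u)f\le0. \tag{5}$$
Both integrals converge absolutely. Now $D\le0$ where $\phi(z)>\phi(u)$, and $D\ge0$ where $\phi(z)<\phi(u)$. Subtraction therefore gives
$$\int|D|\,|\phi(z)-\phi(u)|\,g_n(x)f\ \le\ \int|D|\,|g_n(x+z)-g_n(x)|\,\phi(z)f. \tag{6}$$

Since $\int|g_n(x+z)-g_n(x)|\,dx\le2|z|$, the right side is at most $2E|Z|$. Also $g_n\uparrow1$, so monotone convergence gives
$$\int|D|\,|\phi(z)-\phi(u)|\,f<\infty. \tag{7}$$
Hence $\int|D|\,dx<\infty$ for almost every $(z,S)$. As $|g_n'|\le1/n$, for these $(z,S)$ we have
$$\int|D|\,|g_n(x+z)-g_n(x)|\,dx\le\min\Big(2|z|,\ \frac{|z|}{n}\int|D|\,dx\Big)\longrightarrow0 .$$
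By dominated convergence, the right side of (6) tends to zero. The integral in (7) is therefore zero, and $D=0$ almost everywhere. ∎

Part (a) of Theorem 1 follows at once.

**Proof of part (b).** We first construct a function $G$ and positive constants $K$ and $\delta$ such that $|G|\le Kh$ and
$$E_\lambda G\le-\delta E_\lambda h\ \text{ if }\log\lambda\in A,\qquad E_\lambda G\ge\delta E_\lambda h\ \text{ if }\log\lambda\in A_b. \tag{8}$$

Put $H(x)=h(e^{x_1},\dots,e^{x_k})$, so that $|\log H(x-y)-\log H(x)|\le\|y\|/2$. Since $A$ and $A_b$ are a positive distance apart, there is a Lipschitz function $F:\mathbb R^k\to[-1,1]$ equal to $-1$ on $A$ and to $1$ on $A_b$. Let $\phi_\eta$ be the $N(0,\eta^2I_k)$ density. For sufficiently small $\eta$, the two Lipschitz properties give
$$|(FH)*\phi_\eta-FH|\le H/2\quad\text{on }\mathbb R^k. \tag{9}$$

Let $\xi_j=\log(S_j/\lambda_j)$. Its characteristic function is $c_j(s)=2^{is}\Gamma(m_j/2+is)/\Gamma(m_j/2)$. The function $1/c_j$ is entire and, by Stirling's formula, grows at most exponentially in each horizontal strip. Define the real function
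$$Q_j(y)=\frac1{2\pi}\int_{-\infty}^\infty \frac{e^{isy-\eta^2s^2/2}}{c_j(s)}\,ds .$$
Moving the contour to $\operatorname{Im}s=\pm1$ shows that $Q_j(y)=O(e^{-|y|})$. The product $Q(y)=\prod_jQ_j(y_j)$ satisfies $E\,Q(y+\xi)=\phi_\eta(y)$.

Now set $G(S)=((FH)*Q)(\log S)$. Then $|G|\le Kh$, where $K=\int e^{\|y\|/2}|Q(y)|\,dy<\infty$. By Fubini's theorem, $E_\lambda G=((FH)*\phi_\eta)(\log\lambda)$. By Jensen's inequality, $E_\lambda h\le(\max_jm_j)^{1/2}H(\log\lambda)$. Thus (9) implies (8).

Consider the interval $[\hat\theta\pm(h+\epsilon G)]$, where $0<\epsilon K\le1/2$. By (8), its expected length is at most $1-\epsilon\delta$ times that of $J(b)$.

To compare coverage, fix $(v,\lambda)\in\Lambda$ and put $u=h/\sqrt v$. By Taylor's theorem, the increase in coverage probability is at least
$$2\epsilon\,E_\lambda\{\phi(u)G/\sqrt v\}-\tfrac32\epsilon^2K^2\,E_\lambda\{u^3\phi(u/2)\}. \tag{10}$$
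Weighting the density of $S$ by $\phi(u)$ changes $\lambda$ to $T(v,\lambda)$. By (8), the first term of (10) is therefore at least $2\epsilon\delta E_\lambda\{u\phi(u)\}$.

For the second term, $u^3\phi(u/2)\le K'(u/3)\phi(u/3)$ for an absolute constant $K'$. Replacing $S$ by $S/9$ replaces $u$ by $u/3$. The density of $S/9$ is at most $3^M$ times that of $S$, where $M=\sum_jm_j$. Hence
$$E_\lambda\{u^3\phi(u/2)\}\le3^MK'E_\lambda\{u\phi(u)\}.$$
So one sufficiently small $\epsilon$ makes (10) positive for all $(v,\lambda)\in\Lambda$. ∎

**Proof of part (c).** The ratio $E(\text{length of }I)/\sqrt v$ is constant. By (b), $I$ is not minimax if the distance is positive.

Suppose that the distance is zero, and that some valid set has expected length at most $1-\epsilon$ times that of $I$ everywhere, where $\epsilon>0$. Take any two possible values $(C,\lambda)$ and $(C',\lambda')$. Let $E^*$ denote expectation when $S$ has parameter $T=T(v,\lambda)$, and let $r(S)$ be the likelihood ratio of $\lambda'$ to $T$.

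Repeat the construction in the proof of Lemma 1. The first inequality of (5) is unchanged, and the second becomes
$$\int D\,g_n(x)\,r\,\phi(u)f\le-2\epsilon\int g_n\,dx\int u\,r\,\phi(u)f\,dS .$$
The product $D\{\phi(z)-r\phi(u)\}$ can be positive only if $\phi(z)$ lies between $\phi(u)$ and $r\phi(u)$, and it is then at most $|r-1|\phi(u)$. Such $z$ satisfy $|z^2-u^2|\le2|\log r|$, so they form a set of measure at most $4|\log r|^{1/2}$.

Subtract the two inequalities, divide by $\int g_n\,dx$ and let $n\to\infty$. The term containing $g_n(x+z)-g_n(x)$ is bounded before the division, so it disappears. We obtain
$$\epsilon\,E^*(ur)\le2E^*\big(|r-1|\,|\log r|^{1/2}\big). \tag{11}$$

Under $E^*$, the variables $W_j=S_j/T_j$ are independent $\chi^2_{m_j}$ variables, and $u^2=(1-1/R^*)W_1$. Also $r=\prod_j\eta_j^{m_j/2}e^{(1-\eta_j)W_j/2}$, where $\eta_j=T_j/\lambda_j'$. Since the distance is zero, we may let every $\eta_j$ tend to 1. By dominated convergence, the left side of (11) has a positive limit and the right side tends to zero. This is a contradiction. ∎

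## Appendix B: Proof of Theorem 2

Discard the sums of squares that do not occur in $h$, and let $k\ge2$ now count those that remain. Put $M=\sum_jm_j$ and $N=(M+1)/2$. Let $\kappa_j=v/\lambda_j$ and $|\kappa|=\sum_j\kappa_j$. Under the assumptions of either (1) or (2), there is a constant $K$ such that $\kappa$ always lies in
$$\mathcal K=\{\kappa\in(0,\infty)^k:\min_j\kappa_j\le K\}.$$
Let $\mathbb H$ be the open right half of the complex plane. Let $\partial$ denote the mixed derivative $\partial^k/\partial y_1\cdots\partial y_k$.

We use two lemmas. The separation argument in the first is in the spirit of Stein (1955). Analytic continuation in the sample variances is a method that Linnik (1968) applied to similar tests for the Behrens–Fisher problem.

**Lemma 2.** *Let $h$ be measurable and homogeneous of degree $1/2$. Suppose that $h$ is bounded on the simplex $\mathcal Y=\{y\in(0,\infty)^k:\sum_jy_j=1\}$, and has a positive lower bound on each compact subset of $\mathcal Y$. Suppose that no $\tilde h$ has the properties in Theorem 2 for all $\kappa\in\mathcal K$. Then there is a holomorphic function $F(q,y)$ on $\mathbb H^{k+1}$ such that $\partial F/\partial q<0$ at positive real arguments and*
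$$\partial\,\big[F(h(y)^2,y)\big]=0 \tag{12}$$
*in the sense of distributions on $(0,\infty)^k$.*

*Proof.* Let $\mu$ be the finite measure $\prod_jy_j^{m_j/2-1}dy$ on $\mathcal Y$. Let $\mathcal G=\{g\in L^2(\mu):|g|\le h/2\}$, and extend each $g\in\mathcal G$ homogeneously with degree $1/2$.

Write $S/v=sy$ with $y\in\mathcal Y$. The distribution of $(s,y)$ is proportional to $s^{M/2-1}e^{-s\,\kappa\cdot y/2}\,ds\,d\mu$. Integrate out $s$. Replacing $h$ by $h+g$ then changes the coverage probability and the expected length by positive multiples of, respectively,
$$c_\kappa(g)=\int_{\mathcal Y}\int_{h(y)}^{h(y)+g(y)}(x^2+\kappa\cdot y)^{-N}dx\,d\mu,\qquad l_\kappa(g)=\int_{\mathcal Y}g(y)\,(\kappa\cdot y)^{-N}d\mu .$$
Define the positive numbers
$$p_\kappa=(1+|\kappa|)^{-N-1},\qquad p'_\kappa=\kappa_1\cdots\kappa_k\,|\kappa|^{-N-k}.$$
By hypothesis, for each positive integer $n$ the system
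$$c_\kappa(g)\ge p_\kappa/n,\qquad -l_\kappa(g)\ge p'_\kappa/n\qquad(\kappa\in\mathcal K)$$
has no solution in $\mathcal G$.

The set $\mathcal G$ is convex and weakly compact. The functionals $c_\kappa$ and $-l_\kappa$ are concave and norm-continuous on $\mathcal G$, so each inequality defines a weakly closed set. Hence some finite subsystem has no solution. By the separating hyperplane theorem, there are finitely many nonnegative multipliers $\nu_\kappa,\nu'_\kappa$, not all zero, such that
$$\sum\nu_\kappa c_\kappa(g)-\sum\nu'_\kappa l_\kappa(g)\le\frac{a_n+a_n'}{n}\qquad\text{for all }g\in\mathcal G,$$
where $a_n=\sum\nu_\kappa p_\kappa$ and $a_n'=\sum\nu'_\kappa p'_\kappa$. Normalize so that $a_n+a'_n=1$.

Define the holomorphic functions
$$U_n(q,y)=\sum\nu_\kappa(q+\kappa\cdot y)^{-N},\qquad V_n(y)=\sum\nu'_\kappa(\kappa\cdot y)^{-N},\qquad \Psi_n=U_n-V_n .$$
The last inequality becomes
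$$\int_{\mathcal Y}\int_{h(y)}^{h(y)+g(y)}\Psi_n(x^2,y)\,dx\,d\mu\le1/n\qquad(g\in\mathcal G). \tag{13}$$

The functions $U_n$ and $V_n$ need not stay bounded as $n\to\infty$, but certain derivatives do. Note that $\kappa_1\cdots\kappa_k\le K(1+|\kappa|)^{k-1}$ on $\mathcal K$. On each compact subset of $\mathbb H^{k+1}$ we therefore have
$$|\partial U_n/\partial q|\le K_1a_n,\qquad|\partial U_n|\le K_1a_n,\qquad|\partial V_n|\le K_1a'_n . \tag{14}$$
At real arguments, all terms in each of these derivatives have the same sign. So on each compact set of positive real arguments,
$$-\partial U_n/\partial q\ge K_2a_n,\qquad|\partial V_n|\ge K_2a'_n . \tag{15}$$
The positive constants $K_1$ and $K_2$ do not depend on $n$.

Let $\mathcal E\subset\mathcal Y$ be compact. For large $n$ we may take $g=n^{-1/2}\mathbf 1_{\mathcal E}\operatorname{sign}\Psi_n(h^2,y)$ in (13). The first bound in (14) then gives
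$$\int_{\mathcal E}|\Psi_n(h(y)^2,y)|\,d\mu=O(n^{-1/2}).$$
The function $\Psi_n(h(y)^2,y)$ is homogeneous of degree $-N$. It therefore tends to zero in $L^1$ on every compact subset of $(0,\infty)^k$.

Put $P_n(q,y)=U_n(q,y)-U_n(1,y)$ and $Q_n(y)=\partial\Psi_n(1,y)$. By (14) and Montel's theorem, along a subsequence $P_n\to P$ and $Q_n\to Q$ locally uniformly, with $P$ and $Q$ holomorphic, and $a_n\to a_\infty$. Apply $\partial$ to the identity $\Psi_n(h^2,y)=P_n(h^2,y)+\Psi_n(1,y)$ and pass to the limit. In the sense of distributions,
$$\partial\,[P(h(y)^2,y)]+Q(y)=0 .$$

If $a_\infty=0$, then $P=0$ by (14), while $Q\ne0$ by (14) and (15). This contradicts the last display. So $a_\infty>0$, and (15) shows that $\partial P/\partial q<0$ at positive real arguments.

Finally, integrate $Q$ from 1 in each variable, to obtain a holomorphic $\tilde Q$ on $\mathbb H^k$ with $\partial\tilde Q=Q$. Then $F=P+\tilde Q$ has the required properties. ∎

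Let $z$ be the $1-\alpha/2$ quantile of $N(0,1)$, and put $\tau(\epsilon)=t(1/\epsilon)$ for $\epsilon>0$.

**Lemma 3.** *(a) The function $\tau$ is real analytic on $(0,\infty)$. For some $r>0$ it extends holomorphically to the sector $\{0<|\epsilon|<r,\ |\arg\epsilon|<\pi/4\}$, and $\tau(\epsilon)\to z$ as $\epsilon\to0$ in this sector.*

*(b) Let $\Xi(\epsilon,x)$ be holomorphic near $(0,z)$, with $\Xi(\epsilon,\tau(\epsilon))=0$ for all small $\epsilon>0$. Then $\Xi$ vanishes identically near $(0,z)$.*

*Proof.* The quantile is determined by $L(\epsilon,\tau(\epsilon))=B(\epsilon)$, where
$$L(\epsilon,x)=\frac2{1-\alpha}\int_0^x(1+\epsilon s^2)^{-(1+\epsilon)/(2\epsilon)}ds,\qquad B(\epsilon)=\sqrt{\frac\pi\epsilon}\ \frac{\Gamma(1/(2\epsilon))}{\Gamma(1/(2\epsilon)+1/2)} .$$
The implicit function theorem gives real analyticity for $\epsilon>0$.

The singularity of $\epsilon^{-1}\log(1+\epsilon s^2)$ at $\epsilon=0$ is removable. So $L$ is holomorphic near $(0,z)$, with $L(0,z)=\sqrt{2\pi}$ and $\partial L/\partial x\ne0$. The map $(\epsilon,x)\mapsto(\epsilon,L(\epsilon,x))$ is thus biholomorphic near $(0,z)$. By Stirling's formula, $B(\epsilon)\to\sqrt{2\pi}$ in the sector. Applying the inverse map to $(\epsilon,B(\epsilon))$ proves (a).

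Suppose that (b) fails. The same change of variables gives a nonzero holomorphic function near $(0,\sqrt{2\pi})$ that vanishes at $(\epsilon,B(\epsilon))$ for small $\epsilon>0$. Divide it by the highest possible power of $\epsilon$ and apply the Weierstrass preparation theorem. This gives
$$B(\epsilon)^d+e_1(\epsilon)B(\epsilon)^{d-1}+\dots+e_d(\epsilon)=0$$
for small $\epsilon>0$, where the $e_i$ are bounded and holomorphic in a disc about 0.

The function $B$ is holomorphic off the nonpositive real axis. The equation therefore holds throughout the slit disc, and so $B$ is bounded there. But the poles of the gamma function make $B$ unbounded near each of the points $-1/2,-1/4,-1/6,\dots$. These points accumulate at 0, which is a contradiction. ∎

Both (1) and (2) satisfy the conditions on $h$ in Lemma 2. Suppose that Theorem 2 fails. Take $F$ from that lemma and put $u(y)=F(h(y)^2,y)$.

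**The Welch–Satterthwaite interval.** Positive rescaling of the coordinates preserves the conclusion of Lemma 2. We may therefore use the variables $y_j$ of (1), so that
$$h(y)^2=\tau(\epsilon(y))^2\sum_jy_j,\qquad\epsilon(y)=\frac{\sum_jy_j^2/m_j}{(\sum_jy_j)^2}.$$
Since $k\ge2$, there are real numbers $e_j$ with $\sum_jm_je_j=0$ and $\sum_jm_je_j^2=M$. Consider the path
$$y_j(s)=m_j(1+ise_j),\qquad0\le s\le1,$$
which starts at a positive real point and stays in $\mathbb H^k$. Along it,
$$\sum_jy_j(s)=M,\qquad\epsilon(y(s))=(1-s^2)/M .$$
For $s<1$, both $\epsilon$ and $h^2$ are real and positive. By Lemma 3(a), $u$ continues holomorphically along this part of the path. The equation $\partial u=0$ continues with it.

We now show that $u$ extends holomorphically across the endpoint $y^*=y(1)$. At this point $\epsilon=0$ and $\partial\epsilon/\partial y_j=2y_j^*/(m_jM^2)\ne0$ for every $j$. Let $d_j$ be the complex multiple of the $j$th coordinate vector along which the derivative of $\epsilon$ at $y^*$ is 1.

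Take holomorphic coordinates centred at $y^*$ whose first member is $\epsilon$. Let $O$ be a polydisc in these coordinates, so small that the derivative of $\epsilon$ along each $d_j$ is within $1/2$ of 1 throughout $O$. The set
$$W=\{y\in O:\epsilon(y)\ne0,\ |\arg\epsilon(y)|<\pi/4\}$$
is connected, and contains $y(s)$ for $s<1$ close to 1. If $O$ is small enough, Lemma 3(a) shows that $u$ is holomorphic on $W$. By the identity theorem, $\partial u=0$ on $W$.

Within $O$, moving by a positive multiple of $d_j$ adds to $\epsilon$ a nonzero number with argument in $[-\pi/6,\pi/6]$. Fix a small $\delta>0$. For $y\in W$ close to $y^*$, the box $y+\sum_j[0,\delta]d_j$ then lies in $W$. Integrating $\partial u=0$ over this box gives
$$u(y)=\sum_{\emptyset\ne\mathcal I\subset\{1,\dots,k\}}(-1)^{|\mathcal I|+1}\,u\Big(y+\delta\sum_{j\in\mathcal I}d_j\Big).$$
At $y=y^*$, every argument on the right belongs to the open set $W$. The right side is therefore a holomorphic function $\tilde u$ on a full neighbourhood of $y^*$.

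For complex $\epsilon$ near 0, put $s(\epsilon)=(1-M\epsilon)^{1/2}$ and
$$\Xi(\epsilon,x)=F\big(Mx^2,y(s(\epsilon))\big)-\tilde u\big(y(s(\epsilon))\big).$$
This function is holomorphic near $(0,z)$, and it vanishes at $x=\tau(\epsilon)$ for small $\epsilon>0$. By Lemma 3(b), it vanishes identically. Differentiating in $x$ shows that $(\partial F/\partial q)(q,y(s))=0$ for $(q,s)$ near $(Mz^2,1)$. By the identity theorem, this holds for all $q\in\mathbb H$ and $s\in[0,1]$. At $s=0$ it contradicts $\partial F/\partial q<0$.

**Sometimes-pool intervals.** Here $k=2$. The real analytic function $u_1(y)=F(\ell_1(y),y)$ equals $u$ on the cone $\{y_1>cy_2\}$. So $\partial u_1=0$ on this cone, and hence on $(0,\infty)^2$. By (12), $\partial(u-u_1)=0$ in the sense of distributions. By mollification, the alternating sum of $u-u_1$ over the corners of a rectangle is zero whenever no corner lies on the line $y_1=cy_2$.

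Take any $y$ with $y_1<cy_2$. If $y_1'$ is large enough and $y_2'>0$ is small enough, the three corners $(y_1',y_2)$, $(y_1,y_2')$ and $(y_1',y_2')$ all lie in the cone where $u=u_1$. Hence $u(y)=u_1(y)$, that is, $F(\ell_2(y),y)=F(\ell_1(y),y)$. Since $\partial F/\partial q<0$, we have $\ell_1=\ell_2$ on an open set. This contradicts $\ell_1\ne\ell_2$, and completes the proof of Theorem 2. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

Put $\rho_j=\lambda_j/v$ for $j=0,\dots,k$. The vector $\rho$ determines $(v,\lambda)$, because $\rho_0=1/v$. Let $\mathcal R$ be the set of possible vectors $\rho$.

For $J^*$, the variable $h(S)^2/v$ has the distribution of
$$b_0\rho_0+\sum_{j=1}^kb_j\rho_j\chi^2_{m_j},$$
where $1/r_j^+\le\rho_j\le1/r_j^-$. The lower bounds show that $J^*$ is valid, and that its coverage probability is exactly $1-\alpha$ if $\rho_j=1/r_j^+$ whenever $b_j>0$. The upper bounds show that its expected length divided by $\sqrt v$ is at most the right side of (4), with equality if $\rho_j=1/r_j^-$ whenever $b_j>0$.

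We now find two points at which these equalities hold and to which Lemma 1 applies. The positive solutions of a system of inequalities $x\le Kx'$ are closed under positive scaling, coordinatewise maximum and coordinatewise minimum. The set $\mathcal R$ consists of those $\rho$ for which $(1,\rho)$ solves such a system. In logarithmic coordinates $\mathcal R$ is a polyhedron, so every finite extreme value of $\log\rho_j$ is attained. By taking the minimum and the maximum of finitely many points, we obtain $\rho^-,\rho^+\in\mathcal R$ such that
$$\rho_j^-=1/r_j^+\ \text{ and }\ \rho_j^+=1/r_j^-\quad\text{if }R_j<\infty,\qquad\qquad\rho_j^+\ge\zeta\rho_j^-\quad\text{if }R_j=\infty .$$

Define $\rho=\max(\rho^-,\rho^+/\zeta)$. Since $\zeta\ge1$, the vector $(1,\rho)$ is the maximum of $(1,\rho^-)$ and $(1,\rho^+)/\zeta$. Hence $\rho\in\mathcal R$. Moreover,
$$\rho_j=1/r_j^+\quad\text{if }R_j\le\zeta,\qquad\qquad\rho_j=\rho_j^+/\zeta\quad\text{if }R_j\ge\zeta .$$

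Let $(v,\lambda)$ and $(v',\lambda')$ correspond to $\rho$ and $\rho^+$ respectively. Since $R_0\ge\zeta$, we have $v=\zeta v'$. For $j\ge1$, it follows that
$$v\Big(\frac1{\lambda_j'}-\frac1{\lambda_j}\Big)=\frac{\zeta}{\rho_j^+}-\frac1{\rho_j}=(\zeta/R_j-1)_+\,r_j^+=b_j .$$
Thus $\lambda'=T(v,\lambda)$.

For every $j\ge0$, the inequality $b_j>0$ implies $R_j\le\zeta$. So $J^*$ has coverage probability exactly $1-\alpha$ at $(v,\lambda)$, and attains the value (4) at $(v',\lambda')$.

Now take any valid set for which $\sup E(\text{length})/\sqrt v$ does not exceed (4). It satisfies both hypotheses of Lemma 1, and so equals $J^*$ almost everywhere. This proves minimaxity and uniqueness. A set dominating $J^*$ would be such a set, so $J^*$ is admissible. Theorem 3 is proved.

For Corollary 1, note that $R_1=1$ and $r_1^+=v_{11}$. If $R_j\ge R^*$ for all $j\ne1$, then $\zeta=R^*$ and $\gamma=0$, so $J^*=I$. Conversely, $J^*=I$ forces $\zeta=R^*$, which requires $R_0\geq R^*$. It also forces $b_j=0$ for $j\ge2$, which requires $R_j\ge R^*$.

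If $J^*\ne I$, uniqueness shows that (4) is strictly less than the constant $E(\text{length of }I)/\sqrt v$. Since $J^*$ is valid and $I$ has coverage probability exactly $1-\alpha$, the remaining assertions follow. ∎
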